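# Accelerated Chambolle–Pock and Tseng's methods: convergence of all iterates and the critical dimension five

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the accelerated Chambolle–Pock method converges in the variable that is not strongly convex, and whether the corresponding sequence of Tseng's accelerated method converges. For Chambolle–Pock the answer is yes. If a saddle point exists, $\tau_k\sigma_k\|A\|^2<1$, and the acceleration parameter is at most twice the modulus of strong convexity, then both variables converge (weakly, in Hilbert spaces).

For Tseng's method with its standard parameters, applied to a smooth convex function on $\mathbb R^n$ that has a minimizer, the answer depends on $n$. If $n\le4$, all three sequences converge and the objective error is $o(1/k^2)$. For $n\ge5$ we construct a convex $C^2$ function with Lipschitz gradient on which this fails. For every sufficiently small stepsize and a suitable starting point, one sequence diverges and the error is at least $c/k^2$ on a set of iterations of positive lower density. In this smooth setting Tseng's method is Nesterov's method. Its rate is therefore $o(1/k^2)$ on every fixed problem exactly when $n\le4$.

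**2010 Mathematics Subject Classification:** 49M29, 65K10, 90C25

**Keywords:** primal-dual algorithms, accelerated methods, convergence of iterates, convergence rates

## 1 Introduction

Let $X,Y$ be real Hilbert spaces. We start from the problem
$$\min_{x\in X}\max_{y\in Y}\ g(x)+\langle Ax,y\rangle-p^*(y),\tag{1}$$
where

- $A:X\to Y$ is bounded and linear;
- $g$ and $p^*$ are proper, convex and lower semicontinuous.

The accelerated primal-dual algorithm (APDA) of Chambolle and Pock [5, 6], written as in [11], is
$$\begin{aligned}\bar x^k&=x^k+\tfrac{\tau_k}{\tau_{k-1}}(x^k-x^{k-1}),\\ y^{k+1}&=\operatorname{prox}_{\sigma_kp^*}(y^k+\sigma_kA\bar x^k),\\ x^{k+1}&=\operatorname{prox}_{\tau_kg}(x^k-\tau_kA^*y^{k+1}),\end{aligned}\tag{2}$$
with $\tau_k\sigma_k=\lambda$. It is used in two situations:

- **(P)** $g$ is $\mu$-strongly convex and $\tau_{k+1}=\tau_k/\sqrt{1+\gamma\tau_k}$;
- **(D)** $p^*$ is $\mu$-strongly convex and $\sigma_{k+1}=\sigma_k/\sqrt{1+\gamma\sigma_k}$.

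The classical analysis gives the rate $O(1/k)$ for the strongly convex variable, but only boundedness for the other one.

Malitsky [11] showed that on regularized least squares, (2) becomes a close relative of Tseng's method [15]. For a convex $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, the latter reads
$$\begin{aligned}z^k&=\theta_kx^k+(1-\theta_k)s^k,\\ x^{k+1}&=x^k-\tfrac{\lambda}{\theta_k}\nabla f(z^k),\\ s^{k+1}&=\theta_kx^{k+1}+(1-\theta_k)s^k,\end{aligned}\tag{3}$$
with $s^0=x^0$, $\theta_0=1$, $\theta_k>0$ and $(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$. The pair $(s^k,z^k)$ is exactly Nesterov's method [12]. After Theorem 2 of [11], convergence of the three sequences is left open, and for $(x^k)$ only boundedness is obtained.

For Nesterov-type methods with more damping than (3), the iterates converge [4] and the error is $o(1/k^2)$ [1]. For the critical choice in (3), Jang and Ryu [8] and Boţ, Fadili and Nguyen [3] proved convergence of $(s^k)$ and $(z^k)$. Condat, Sadiev and Richtárik [7] obtained point convergence for a different accelerated primal-dual scheme. To our knowledge, the behavior of $(x^k)$ in (3) was undecided. We will see that it converges if and only if $f(s^k)-f_*=o(1/k^2)$. The usual lower complexity bounds do not settle this, because their function and its dimension change with the number of iterations.

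**Contribution.** We first prove that both variables of (2) converge when a saddle point exists, $\lambda\|A\|^2<1$ and $0<\gamma\le2\mu$. This is a short argument, and it answers the question of [11].

Our main result is that the analogous statement for (3) has a sharp dimension threshold. For $n\le4$ and $\lambda L\le1$, the sequence $(x^k)$ converges and the error is $o(1/k^2)$ whenever a minimizer exists. For $n\ge5$ both statements can fail. The results on (3) concern smooth objectives without an additional nonsmooth term.

**Paper outline.** Section 2 contains two geometric lemmas. Section 3 treats APDA (Theorem 1). Section 4 proves convergence of (3) for $n\le4$ (Theorem 2). Section 5 constructs the counterexample (Theorem 3).

## 2 Preliminaries

If $f$ is convex with $L$-Lipschitz gradient and $\lambda L\le1$, then [13, Theorem 2.1.5]
$$f(u)\ge f(v)+\langle\nabla f(v),u-v\rangle+\tfrac\lambda2\|\nabla f(u)-\nabla f(v)\|^2.\tag{4}$$
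For an origin-symmetric convex body $B\subset\mathbb R^n$, let $\|y\|_B=\max_{u\in B}\langle y,u\rangle$.

**Lemma 1.** *Let $B\subset B'$ be origin-symmetric convex bodies and $\rho=\operatorname{vol}B'/\operatorname{vol}B$. For $u,u'\in B'$ and all $y,y'$,*
$$|\langle y,u\rangle|\le C_n\rho\|y\|_B,\qquad |\langle y,u\rangle\langle y',u'\rangle-\langle y,u'\rangle\langle y',u\rangle|\le C_n\rho\|y\|_B\|y'\|_B,$$
*where $C_n$ depends only on $n$.*

*Proof.* By John's theorem [9], after a linear change of variables $B$ lies between the balls of radii $1$ and $\sqrt n$. Then $\|y\|\le\|y\|_B$. The body $B'$ contains the cross-polytope spanned by $u$ and an orthonormal basis of $u^\perp$, whose volume is $2^n\|u\|/n!$. This gives the first bound. Using $u,u'$ and an orthonormal basis of their orthogonal complement gives volume $2^n\|u\wedge u'\|/n!$, and hence the second bound. □

The next lemma is a version of the method of covering relations [16].

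**Lemma 2.** *Let $\Omega_0=Q=[-1,1]^4$ and $\Phi_0=\mathrm{id}$. For $i\ge0$ let $\Phi_{i+1}:\Omega_i\to\mathbb R^4$ be continuous and $\Omega_{i+1}=\Phi_{i+1}^{-1}(Q)$. Suppose there are signed permutation matrices $\Pi_i$ such that*
$$p\in\Omega_i,\quad \Phi_i(p)_l=\pm1\quad\Longrightarrow\quad\pm(\Pi_i\Phi_{i+1}(p))_l>1.\tag{5}$$
*Then $\bigcap_i\Omega_i\ne\emptyset$.*

*Proof.* Let $O_i$ be the open set where $\|\Phi_j\|_\infty<1$ for all $j\le i$. By (5), $\|\Phi_i\|_\infty=1$ on $\partial O_i$, and there the segment from $\Phi_i$ to $\Pi_i\Phi_{i+1}$ avoids $0$. Homotopy invariance and excision for the Brouwer degree give
$$\deg(\Phi_{i+1},O_{i+1},0)=\pm\deg(\Phi_i,O_i,0)=\pm1.$$
So the nested compact sets $\Omega_i$ are nonempty. □

## 3 The accelerated primal-dual method

### 3.1 Proof of convergence

**Theorem 1.** *Suppose that (1) has a saddle point, $\lambda\|A\|^2<1$, and (P) or (D) holds with $0<\gamma\le2\mu$. Then $(x^k,y^k)$ generated by (2) converges weakly to a saddle point. The strongly convex variable converges in norm.*

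The energy below is a modification of the one in [5].

*Proof.* Fix a saddle point $(x^*,y^*)$. Set $(\alpha_k,\beta_k)=(1/\tau_k,1/\sqrt\lambda)$ in case (P) and $(\alpha_k,\beta_k)=(1/\sqrt\lambda,1/\sigma_k)$ in case (D). Define
$$X_k=\alpha_k(x^k-x^*),\qquad Y_k=\beta_k(y^k-y^*),$$
$$a_{k+1}=\alpha_k(x^{k+1}-x^k),\qquad b_{k+1}=\beta_k(y^{k+1}-y^k).$$
Let $K=\sqrt\lambda A$ and $\kappa_k=\beta_k/\beta_{k-1}$. Then $\|K\|<1$ and $1\le\kappa_k=1+O(1/k)$.

Add the monotonicity inequalities for $\partial g$ and $\partial p^*$ at $(x^{k+1},y^{k+1})$ and $(x^*,y^*)$, and multiply by $\sqrt\lambda\alpha_k\beta_k$. Since $\gamma\le2\mu$, strong convexity pays for the increase of $\alpha_k$ or $\beta_k$, and we obtain
$$\tfrac12\big(\|X_{k+1}\|^2+\|Y_{k+1}\|^2+\|a_{k+1}\|^2+\|b_{k+1}\|^2\big)\le\tfrac12\big(\|X_k\|^2+\|Y_k\|^2\big)+\langle K(\kappa_ka_k-a_{k+1}),Y_k+b_{k+1}\rangle.$$
Note that $Y_k+b_{k+1}=Y_{k+1}/\kappa_{k+1}$. Hence
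$$H_k=\tfrac12\big(\|X_k\|^2+\|Y_k\|^2+\|a_k\|^2\big)+\kappa_k^{-1}\langle Ka_k,Y_k\rangle$$
satisfies
$$H_{k+1}\le H_k-\tfrac12\|a_k\|^2-\tfrac12\|b_{k+1}\|^2+\kappa_k\langle Ka_k,b_{k+1}\rangle+(\kappa_k-\kappa_k^{-1})\langle Ka_k,Y_k\rangle.$$
Because $\|K\|<1$, $H_k$ dominates a fixed multiple of $\|X_k\|^2+\|Y_k\|^2+\|a_k\|^2$. Young's inequality now gives, for large $k$ and some $c,C>0$,
$$H_{k+1}\le(1+C/k^2)H_k-c\big(\|a_k\|^2+\|b_{k+1}\|^2\big).$$
Thus $H_k$ converges, $a_k,b_k\to0$, and $\|X_k\|^2+\|Y_k\|^2$ converges. In particular the iterates are bounded, and the strongly convex variable converges in norm.

In both cases $a_k,b_k\to0$ implies that $(x^{k+1}-x^k)/\tau_k$, $(y^{k+1}-y^k)/\sigma_k$ and $\bar x^k-x^{k+1}$ tend to zero. The graph of the saddle operator is weakly-strongly sequentially closed [2], so every weak cluster point is a saddle point.

All saddle points share the strongly convex component. Subtracting the limits of $\|X_k\|^2+\|Y_k\|^2$ for two of them shows that the inner product of the other variable with their difference converges. Hence there is only one weak cluster point. □

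**Corollary 1.** *Under the assumptions of [11, Theorem 2], the three sequences of the scheme [11, (21)] for $\min_x g(x)+\frac12\|Ax-b\|^2$ converge to the same solution.*

*Proof.* That scheme is case (D) with $\mu=\gamma=1$, so $x^k\to x^*$. Moreover, $z^k=(\sigma_k\bar x^k+z^{k-1})/(1+\sigma_k)$ and $\sum\sigma_k=\infty$, so $z^k\to x^*$. Finally, $s^k=(z^k-\sigma_kx^k)/(1-\sigma_k)\to x^*$. □

### 3.2 Connection with Tseng's method

From now on we study (3). Set
$$\tau_k=\lambda/\theta_k,\qquad T_k=\tau_0+\dots+\tau_{k-1},\qquad y^k=\nabla f(z^k),\qquad P^k=T_ks^k.$$
Then $\tau_k^2=\lambda T_{k+1}$, $\tau_k\asymp k$, $T_k\asymp k^2$, and
$$x^{k+1}=x^k-\tau_ky^k,\qquad P^{k+1}=P^k+\tau_kx^{k+1},\qquad T_{k+1}z^k=P^k+\tau_kx^k.\tag{6}$$
It follows that
$$z^k=(1-\theta_k)z^{k-1}+\theta_k\big(x^k+\tfrac{\tau_{k-1}}{\tau_k}(x^k-x^{k-1})\big).$$
Thus $y^k$ is a proximal step for $f^*$ in the Bregman distance of $f^*$, as observed in [10]. So (3) is a Bregman analogue of case (D), and $(x^k)$ is its non-strongly convex variable. The proof of Theorem 1 does not carry over, since small increments of $\nabla f(z^k)$ no longer force $x^k-z^k$ to be small.

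## 4 Tseng's method in dimension at most four

### 4.1 Problem description

Throughout this section $f$ has a minimizer, $f_*=\min f$, and $\lambda L\le1$.

**Theorem 2.** *If $n\le4$, then $(x^k)$, $(s^k)$, $(z^k)$ generated by (3) converge to the same minimizer, and $f(s^k)-f_*=o(1/k^2)$.*

Let $\ell_k(u)=f(z^k)+\langle y^k,u-z^k\rangle$. For a minimizer $x^*$ define the nonnegative numbers
$$c_k=f_*-\ell_k(x^*),\qquad D_k=f(s^k)-\ell_k(s^k),\qquad e_k=T_k(c_k+D_k),$$
$$V_k=T_k(f(s^k)-f_*),\qquad E_k=V_k+\tfrac12\|x^k-x^*\|^2.$$
We average over the windows $W_j=\{k:2^j\le k<2^{j+1}\}$ by
$$\langle a\rangle_j=\sum_{W_j}\tau_ka_k\Big/\sum_{W_j}\tau_k.$$

The next lemma holds in every dimension. Convergence of $(s^k)$ and $(z^k)$ is due to [3, 8], and estimates of the form $\sum k^2\|y^k\|^2<\infty$ go back to [14].

**Lemma 3.** *The sequences $(s^k)$ and $(z^k)$ converge to a minimizer $x^*$. For this $x^*$, the sequence $E_k$ decreases to some $E\ge0$, and*
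$$\sum_k\big(\tau_kc_k+T_kD_k+\|x^{k+1}-x^k\|^2\big)<\infty,\qquad \langle V\rangle_j\to\tfrac23E.\tag{7}$$
*If $E=0$, then $x^k\to x^*$ and $V_k\to0$. If $E>0$, then $(x^k)$ diverges and $\langle\mathbf 1_{V\ge E/2}\rangle_j\ge\frac14$ for large $j$.*

*Proof.* Since $s^{k+1}=z^k-\lambda y^k$, inequality (4) gives
$$f(s^{k+1})+\tfrac\lambda2\|\nabla f(s^{k+1})\|^2\le\ell_k(s^{k+1})+\tfrac\lambda2\|y^k\|^2.$$
Multiply by $T_{k+1}$ and use $T_{k+1}\ell_k(s^{k+1})=T_k\ell_k(s^k)+\tau_k\ell_k(x^{k+1})$ and (6). For every minimizer $x^*$ we get
$$E_{k+1}+\tau_kc_k+T_kD_k+\tfrac\lambda2T_{k+1}\|\nabla f(s^{k+1})\|^2\le E_k.$$
By (4), $\|y^k\|^2\le2\|\nabla f(s^k)\|^2+4D_k/\lambda$. As $\|x^{k+1}-x^k\|^2=\lambda T_{k+1}\|y^k\|^2$, the series in (7) converges.

Subtracting the energies of two minimizers shows that the inner product of $x^k$ with their difference converges. The same then holds for the weighted means $s^k$. These are bounded and their cluster points are minimizers, so they converge. Also $z^k-s^k\to0$.

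Translate so that $\lim s^k=0$ and $f_*=0$. Then
$$\langle y^k,u\rangle\le f(u)+c_k\quad\text{for all }u,\qquad |\langle y^k,P^k\rangle-V_k|\le e_k,\qquad\sum_j\langle e\rangle_j<\infty.\tag{8}$$
By (6),
$$\langle x^{k+1},P^{k+1}\rangle-\langle x^k,P^k\rangle=\tau_k\big(\|x^{k+1}\|^2-\langle y^k,P^k\rangle\big).$$
Sum over $W_j$ and use $P^k=o(T_k)$. This gives $\langle\|x\|^2\rangle_j-\langle V\rangle_j\to0$. Together with $E_k\to E$, it shows that both averages tend to $\frac23E$. The remaining claims follow, since $V_k\le E+o(1)$ and the only possible limit of $(x^k)$ is $0$. □

For the rest of the section assume, for a contradiction, that $E>0$. After translating and rescaling we have $s^k\to0$, $f_*=0$ and $E=1$. In particular $V_k\le2$ and $\|x^k\|\le2$ for large $k$.

### 4.2 One-dimensional oscillations

By (6), $P^k$ behaves like the position of a particle with velocity $x^k$ under the force $-y^k$. The next lemma says that a nearly one-dimensional oscillation spends a definite share of its time high up on each side of bounded slope.

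**Lemma 4.** *For every $C_0$ there are $\beta\in(0,\frac12)$ and $j_1$ with the following property. Let $j\ge j_1$. Suppose numbers $\pi_k,\xi_k$ and $\epsilon_k\ge0$ satisfy $\langle\epsilon\rangle_j\le\beta$ and, for all $k,b\in W_j$,*
$$|\xi_k|\le C_0,\qquad \pi_k\le4+\epsilon_k,\qquad|\langle y^k,P^b\rangle-\pi_k\xi_b|\le\epsilon_k,$$
$$\pi_k\xi_b\le V_b+\epsilon_k,\qquad\pi_k\xi_k\ge V_k-\epsilon_k.$$
*Then $Z=\{k\in W_j:\xi_k>0,\ V_k\ge\beta\}$ satisfies $\langle\mathbf 1_Z\rangle_j\ge\beta$.*

*Proof.* Otherwise there are counterexamples with $\beta\to0$ and $j\to\infty$. All asymptotics refer to this sequence.

*Choice of an initial index.* The numbers
$$\psi_k=V_k-\tfrac12-(\epsilon_k+\mathbf 1_Z(k))/\sqrt\beta\le2$$
eventually have average at least $\frac18$. Let $a$ minimize $\sum_{2^j\le k<a}\tau_k\psi_k$ over $2^j\le a\le2^{j+1}$. Then the part of $W_j$ starting at $a$ carries at least $\frac1{16}$ of its weight. Moreover, on every interval of $W_j$ that starts at $a$,
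$$\text{the average of }V\text{ is at least }\tfrac12,\quad\text{and that of }\epsilon+\mathbf 1_Z\text{ is at most }2\sqrt\beta.\tag{9}$$
In particular $V_a\ge\frac12$, $\epsilon_a=o(1)$ and $a\notin Z$, so $\xi_a<0$.

Replace $(\pi,\xi)$ by $(|\xi_a|\pi,\ \xi/|\xi_a|)$, so that $\xi_a=-1$. The hypotheses then give
$$|\pi_k|\le C(1+\epsilon_k),\qquad \pi_a\le-\tfrac13,\qquad \xi_b\ge-7.$$
For $c>a$ let $S_c=\sum_{a\le k<c}\tau_k\pi_k$. By (6) and (9), uniformly in $b,c\in W_j$,
$$\langle x^a-x^c,P^b\rangle=S_c\xi_b+o(T_c-T_a).\tag{10}$$

*The time scale.* Let $c$ be the first index after $a$ with $\xi_c\ge-\frac12$, or the last index of $W_j$ if there is none. Put $h=T_c-T_a$. For $a\le k<c$ we have $\pi_k\le-V_k/7+2\epsilon_k$, so $S_c\le-h/15$.

Taking $b=a$ in (10) gives $h=O(\|P^a\|)=o(4^j)$. Hence $c$ is not the last index, and $\xi_c\ge-\frac12$. Subtracting (10) for $b$ and $a$ gives
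$$\xi_b=-1+\big\langle v,(P^b-P^a)/h\big\rangle+o(1),\qquad v=h(x^a-x^c)/S_c=O(1).$$
The case $b=c$ shows that $\|x^a-x^c\|$ stays away from zero. Since $x^{k+1}-x^k\to0$, we get $c-a\to\infty$. Thus $\tau_k/h\to0$ uniformly on $W_j$.

*The limit.* Use the time $u=(T_k-T_a)/h$, whose range exhausts $[0,\infty)$. Along a subsequence, $v$ converges, and the interpolants of $(P^k-P^a)/h$ converge locally uniformly to a Lipschitz curve $p$. The step functions $\pi$ and $V$ converge weakly in $L^1_{\rm loc}$ to bounded functions, for which we keep the same letters. With $\xi=-1+\langle v,p\rangle$ we have
$$\xi(0)=-1,\qquad\xi(1)\ge-\tfrac12,\qquad V=\pi\xi\ge0.$$
By (9), $V=0$ almost everywhere on $\{\xi>0\}$, and $\int_0^UV\ge U/2$ for all $U$.

Identity (10) gives $\langle p'',p(u')\rangle=-\pi\langle v,p(u')\rangle$ in the sense of distributions, for each fixed $u'$. Let $\hat v$ be the projection of $v$ onto the span of the values of $p$. Then $p''=-\pi\hat v$, and so $\xi''=-\|\hat v\|^2\pi$.

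Almost everywhere we have $\pi\le0$ on $\{\xi<0\}$, $\pi=0$ on $\{\xi>0\}$, and $\xi''=0$ on $\{\xi=0\}$. Therefore $\xi$ is convex. As $\xi(1)>\xi(0)$, it tends to $+\infty$, so $V$ eventually vanishes. This contradicts $\int_0^UV\ge U/2$. □

### 4.3 Proof of convergence

We show that $E>0$ forces the symmetric convex hull of the tail of $(s^k)$, thickened by a ball of radius of order $k^{-1/2}$, to have volume $O(1/k^2)$. This is possible only if $n>4$.

*Proof of Theorem 2.* Fix $K>0$, take $N$ large, and let $r=K2^{-N/2}\le1$. For $J\le N$, let $B_J$ be the closed convex hull of $\{\pm s^k:k\ge2^J\}$ and the ball of radius $r$. Write $v_J=\operatorname{vol}B_J$ and $\|\cdot\|_J=\|\cdot\|_{B_J}$. The constants $C,C_0$ do not depend on $K$, $N$, or on the integers $q,j_0$ chosen below.

*Step 1.* We claim that for every $q$ and every sufficiently large $j_0$ (independent of $K$), all large $N$ satisfy
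$$\sum_{j=j_0}^{J-q}\big\langle4^j\|y\|_J+e\big\rangle_j\le C4^{-q}\qquad(j_0+q\le J\le N).\tag{11}$$

Let $u$ belong to the compact set $\mathcal S=\{s^k:k\ge2^J\}\cup\{0\}$. Then $f(u)\le C4^{-J}$, and by (8),
$$|\langle y^k,u\rangle|\le2(f(u)+c_k)-\langle y^k,u\rangle.$$
Multiply by $\tau_k$ and sum over $2^{j_0}\le k<2^{J-q+1}$. The last term telescopes by (6), so the sum is at most
$$C4^{-q}+2\sum_{k\ge2^{j_0}}\tau_kc_k+4\|u\|.$$

Choose a basis $u_1,\dots,u_{n'}\in\mathcal S$ of the span of $\mathcal S$ with maximal absolute determinant. By Cramer's rule, every point of $\mathcal S$ has coefficients in $[-1,1]$. Hence
$$\|y\|_J\le\sum_i|\langle y,u_i\rangle|+r\|y\|.$$
Finally, by (7),
$$r\sum_{k<2^N}\tau_k\|y^k\|=K2^{-N/2}\sum_{k<2^N}\|x^{k+1}-x^k\|\to0\qquad(N\to\infty).$$
Together with (8) and $s^k\to0$, this proves (11).

*Step 2.* Let $J\in[j_0,N]$ maximize $4^Jv_J$. We will bound this maximum independently of $K$ and $N$. This is trivial if $J\le j_0+q$, so assume $J>j_0+q$. Note that $v_j/v_J\le4^{J-j}$ for $j_0\le j\le J$.

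By Lemma 3 and (11), there is $l\in W_{J-q}$ with
$$V_l\ge\tfrac12,\qquad e_l\le C4^{-q},\qquad\|y^l\|_J\le C4^{-J}.$$
Set $\xi_k=\langle y^l,P^k\rangle$. Let $j_0\le j\le J-q$, $k\in W_j$ and $a,b\in W_j\cup W_{j+1}$. Lemma 1 for $B_J\subset B_j$, together with (8), gives
$$\begin{gathered}|\xi_a|\le C_0,\qquad|\langle y^k,P^a\rangle\xi_b-\langle y^k,P^b\rangle\xi_a|\le\delta_k,\\ \langle y^k,P^a\rangle\le V_a+\delta_k,\qquad\langle y^k,P^k\rangle\ge V_k-\delta_k,\end{gathered}\tag{12}$$
where $\delta_k=C(4^j\|y^k\|_J+e_k)$. By (11), $\sum_j\langle\delta\rangle_j\le C4^{-q}$.

Take $\beta,j_1$ from Lemma 4 for this $C_0$. Then fix $q$ large, and finally $j_0\ge j_1$ large.

*Step 3.* By downward induction on $j$, we find $a_j\in W_j$ and $\gamma_j\in[\frac14,\frac12]$ such that
$$V_{a_j}\ge\beta,\qquad\xi_{a_j}\ge\gamma_jV_{a_j}.$$
For $j=J-q$ take $a_j=l$ and $\gamma_j=\frac12$.

Given $a=a_{j+1}$, put $\pi_k=\langle y^k,P^a\rangle/\xi_a$ and $\epsilon_k=5\delta_k/\beta$ for $k\in W_j$. Since $\xi_a\ge\beta/4$, (12) gives $\pi_k\le1/\gamma_{j+1}+\epsilon_k$ and all other hypotheses of Lemma 4. Hence some $k\in Z$ has $\epsilon_k\le\langle\epsilon\rangle_j/\beta$. For this $k$,
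$$V_k\le\pi_k\xi_k+\epsilon_k\le\xi_k/\gamma_{j+1}+(C_0+1)\epsilon_k.$$
We may therefore take $a_j=k$ and
$$\gamma_j=\gamma_{j+1}-5(C_0+1)\beta^{-3}\langle\delta\rangle_j.$$
For large $q$ the total decrease is at most $\frac14$, which closes the induction.

*Step 4.* For $a=a_{j_0}$, Lemma 1 yields
$$\frac{\beta}{4T_a}\le\langle y^l,s^a\rangle\le C4^{-J}\frac{v_{j_0}}{v_J}.$$
Since $v_{j_0}$ is bounded, $4^Jv_J\le C'$ with $C'$ independent of $K$ and $N$. If $\omega_n$ is the volume of the unit ball, then
$$C'\ge4^Nv_N\ge\omega_nK^n2^{(2-n/2)N}.$$
For $n\le4$ this fails when $K$ is large. So $E=0$, and Lemma 3 completes the proof. □

## 5 Divergence in dimension five

### 5.1 Problem description

**Theorem 3.** *There are a convex $C^2$ function $F:\mathbb R^5\to\mathbb R$, with Lipschitz gradient and a unique minimizer, and a number $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ there is a starting point for which (3), applied to $F$, generates a divergent sequence $(x^k)$. For some $c>0$, moreover, $F(s^k)-\min F\ge c/k^2$ on a set of indices of positive lower density.*

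The particle (6) will bounce for a long time along one coordinate axis, with almost no loss of energy. It is then deflected to the next axis, and the five axes are used in rotation. The amplitude of $s$ decreases roughly like $T^{-3/14}$. The exponent exceeds $\frac15$, which allows an axis to be reused. It is less than $\frac14$, which makes the discretization errors summable.

Fix a large $m_0$. For $m\ge0$ let $\varepsilon_m=(m+m_0)^{-2}$ and
$$t_0=w_0=1,\qquad t_{m+1}=\varepsilon_m^{-28}t_m,\qquad w_{m+1}=\varepsilon_m^6w_m,$$
$$R_m=t_mw_m,\qquad d_m=\varepsilon_m^{29}w_m,\qquad r_m=\varepsilon_m^{54}w_m.$$
We omit the index $m$ when it is clear. The symbols $o(1)$ and $\sim$ refer to $m_0\to\infty$, uniformly in $m$. Constants in $O(\cdot)$ are absolute. For fixed $l$,
$$w_{m+l}\sim\varepsilon^{6l}w,\qquad d_{m+l}\sim\varepsilon^{29+6l}w,\qquad R_{m+l}\sim\varepsilon^{-22l}R.$$

For stage $m$ we write $u_l$ and $x_l$, $l=0,\dots,4$, for the coordinates of $s$ and $x$ with index $m+l$ modulo $5$.

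Let $q(0)=0$, and let $q'(u)$ be $30u/d$ clipped to $[-\varepsilon^{24},\varepsilon^{24}]$. Let $\chi(u)=r\psi(-u/r)$, where $\psi=-1$ on $(-\infty,0]$ and $\psi'(v)=\min\{v/4,2\}$ for $v\ge0$. Define the *gravity*, the *floor* and the *mirror* by
$$G_m=\frac1{3R}\max\Big\{0,\ u_0-d,\ 2u_0-3d+\sum_{l=1}^4q(u_l),\ 3u_0-7d,\ 8\varepsilon^{24}\max_{l\ge1}|u_l|-d\Big\},$$
$$B_m=\frac{\varepsilon^{-55}}R\max\big\{0,\ -u_0-d+\varepsilon^{22}(-u_4-2r)_+\big\},$$
$$M_m=\frac{\varepsilon^{-27}}R\max\big\{0,\ -u_0-d+\chi(u_1),\ -4u_1-d\big\}.$$
The last entries of $G_m$ and $M_m$ serve only to limit their influence on earlier stages.

Let $h_m$ be the convolution of $G_m+B_m+M_m$ with a standard mollifier of radius $\varepsilon^{100}w$, and put $F=\sum_mh_m$. Each $h_m$ is convex and nonnegative, vanishes at $0$, and satisfies
$$\|\nabla h_m\|=O(\varepsilon^{-55}/R),\qquad\|\nabla^2h_m\|=O\big(\varepsilon^{-155}/(tw^2)\big).$$
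These bounds are summable in $m$. So $F$ is convex and $C^2$, with Lipschitz gradient. Since $h_m(s)=0$ implies $|u_0|\le d_m$, the only minimizer is $0$.

The mollification radius is $o(1)$ times every length associated with $h_m$ below, so it affects only the error terms.

### 5.2 Equations of motion

Interpolate $x^k$ and $P^k$ linearly in $T$ between the nodes $T_k$, and set $s=P/T$. Stage $m$ will last from $T\sim t_m$ to $T\sim t_{m+1}$. It consists of $\lceil t_{m+1}/(2R)\rceil$ flights, each followed by a bounce. During the stage we will have
$$-2d\le u_0\le2w,\qquad|u_l|\le200r\quad(l=1,\dots,4).\tag{13}$$
There is one exception: during the first flight and bounce of a stage $m\ge1$, we only have $|u_4|\le2d_{m-1}$.

**Lemma 5.** *In the region just described the following hold.*

*(i) The terms $h_i$ with $i\le m-2$ vanish. So does $h_{m-1}$, if $|u_4|\le\frac34d_{m-1}$.*

*(ii) The gradient of $\sum_{i>m}h_i$ is $O(\varepsilon^{46}/R)$ in coordinate $0$ and $O(\varepsilon^{55}/R)$ in the other coordinates. In the exceptional period, the bound for coordinate $4$ is $O(\varepsilon^{33}/R)$.*

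*Proof.* (i) In the coordinates of stage $i$, the function $h_i$ vanishes when $|u_0|\le\frac34d_i$ and $-\varepsilon_id_i\le u_l\le3w_{i+1}$ for $l\ge1$. These conditions follow from (13) and $w_{i+5}\sim\varepsilon_id_i$.

(ii) The gradients of $G_{m+l}$, $B_{m+l}$ and $M_{m+l}$ have orders $\varepsilon^{22l}/R$, $\varepsilon^{22l-55}/R$ and $\varepsilon^{22l-27}/R$. The terms with $l\ge3$, $l\ge5$ and $l\ge4$, respectively, therefore contribute $O(\varepsilon^{55}/R)$ in total. For the other terms we use $r=o(d_{m+4})$.

- In $G_{m+1}$ and $G_{m+2}$, a positive maximum is attained by the last entry, through the present coordinate $u_0$. The gradient is $O(\varepsilon^{46}/R)$ in that coordinate.
- The functions $B_{m+1},B_{m+2},B_{m+3},M_{m+1},M_{m+2}$ vanish.
- The functions $B_{m+4}$ and $M_{m+3}$ vanish outside the exceptional period. During it, the gradient of $B_{m+4}$ is $O(\varepsilon^{33}/R)$ in coordinate $4$ and $O(\varepsilon^{55}/R)$ in coordinate $3$. In $M_{m+3}$, a positive maximum is attained by the last entry, which gives $O(\varepsilon^{39}/R)$ in coordinate $4$. □

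Consequently, along stage $m$ the gradient of $F$ is $O(\varepsilon^{-C}/R)$ and its Hessian is $O(\varepsilon^{-C}/(tw^2))$, for an absolute constant $C$. For $T\ge1$ the step is $O(\sqrt{\lambda T})$, and $\|z^k-s(T)\|=O(\sqrt{\lambda/T})$. By (6),
$$x'=-\nabla F(s)+O(\varepsilon^{-C'}\eta_m/t),\qquad P'=x+O(\varepsilon^{-C'}\eta_mw),$$
where $C'$ is another absolute constant and
$$\eta_m=\frac{\sqrt\lambda}{\sqrt{t_m}\,w_m^2}=\sqrt\lambda\prod_{i<m}\varepsilon_i^2.$$
The product decays faster than any power of $\varepsilon_m$. So we can choose $\lambda_0\le1/\operatorname{Lip}(\nabla F)$ such that, for $\lambda\le\lambda_0$ and all $m$,
$$x'=-\nabla F(s)+O(\varepsilon^{200}/t),\qquad P'=x+O(\varepsilon^{200}w).\tag{14}$$
These errors are negligible in all estimates below, even over a whole stage.

The energy $\mathcal E=\frac12\|x\|^2+TF(s)$ satisfies
$$\mathcal E'=-\big(\langle\nabla F(s),s\rangle-F(s)\big)+O(\varepsilon^{140}/t).$$
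The bracket is nonnegative. It is $O(d/R)$ outside collisions with $B_m$, $M_m$ or $G_{m-1}$. The durations of the collisions, computed below, show that each contributes $O(d)$ to its integral.

A stage has length $O(\varepsilon^{-28}t)$ and contains $O(\varepsilon^{-28}/w)$ collisions. Hence $\mathcal E$ changes by $O(\varepsilon_m)$ during stage $m$. Since $\sum\varepsilon_m=o(1)$, an initial energy $\frac12+o(1)$ gives
$$\mathcal E=\tfrac12+o(1)\quad\text{at all times.}\tag{15}$$
The estimates that follow are proved by induction over flights and bounces. They assume (13) and (15) up to the current time and recover them with room to spare.

### 5.3 Flights and bounces

Put
$$v_l=Rx_l/T,\qquad\varrho_1=r,\qquad\varrho_l=r(t/T)^{3/14}\quad(l=2,3,4).$$
For $m\ge1$ let $\nu=d_{m-1}/w\sim\varepsilon^{23}$. Note that $\varrho_lT/R\ge(1-o(1))\varepsilon^{54}$ and $dT/R=O(\varepsilon)$. At the end of the stage, $\varrho_l\sim r_{m+1}$ for $l\ge2$.

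An *arrival* is the moment when $u_0$ descends to $-d+\varepsilon^6d$. The following *departure* is the moment when $u_0$ rises to $5d$. After the last arrival of a stage, the departure is instead the moment when $u_1$ exceeds its arrival value by $r/16$. That departure opens the next stage and is described in the coordinates of the next stage. We impose the following windows, for $l=1,\dots,4$.

- **At an arrival:** $|u_l-\bar u_l|\le\varrho_l$. Here $\bar u_l=0$, except that $\bar u_4=-2r$ at the first arrival of a stage $m\ge1$, and $\bar u_1=-4r$ at the last arrival of a stage.
- **At a departure:** $|v_l|\le30\varrho_l$. At an opening departure, the condition for $l=4$ is replaced by $\frac54\le x_4/\nu\le\frac74$.

We show that, for a trajectory that has met all windows so far, the next event occurs. We also show that opposite faces of the current window are sent strictly beyond opposite faces of the next one.

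Three observations will be used.

**(a)** For $u_0\le5d$ and outside collisions, (15) gives $\|x\|=1+o(1)$. For $u_0\ge5d$, the force of $G_m$ is $-1/R$ in coordinate $0$ and zero in the others. A flight therefore lasts $(2+o(1))R$, and the stage ends at $T\sim t_{m+1}$.

**(b)** In the layer $2d<u_0<4d$, the transverse force of $G_m$ is $-10u_l/(dR)$ when $|u_l|\le200r$. Crossing the layer takes time $(2+o(1))dT$. Thus each crossing changes $v_l$ by
$$-20u_l+o(\varrho_l).$$
Here and below, $u_l$ changes by only $O(\varepsilon\varrho_l)$ during a passage through $u_0\le5d$, as long as $u_l$ and $v_l$ are $O(\varrho_l)$.

**(c)** A constant force on a half-space reverses the normal component of the velocity. For the floor, this takes time $O(\varepsilon^{55}R)$, and the penetration in $s$ is $O(\varepsilon r)$.

By Lemma 5, the later terms change $v_l$ by $o(\varrho_l)$ during a flight and a bounce, except for $l=4$ in the exceptional period.

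**From a departure to an arrival.** The bounce analysis below gives $|u_l|\le(3+o(1))\varrho_l$ at a departure, apart from $l=4$ at an opening. Let $T$ and $\hat T$ be the departure and arrival times, so that $T/\hat T\ge\frac12-o(1)$. The arrival position is
$$\hat u_l=\frac T{\hat T}(u_l+2v_l)+o(\varrho_l),\tag{16}$$
where $v_l$ is taken after the upward crossing of the layer.

At an ordinary departure that crossing has already happened. At an opening departure, $|u_l|\le(1+o(1))\varrho_l$ and $T/\hat T\to1$, and the crossing changes $v_l$ by at most $21\varrho_l$. In both cases the faces $v_l=\pm30\varrho_l$ give $\pm\hat u_l\ge15\varrho_l(\hat T)$, which is beyond the arrival window. All positions satisfy (13).

If the arrival window is met, (16) also shows that
$$|v_l|\le5\varrho_l\quad\text{just before the downward crossing of the layer.}\tag{17}$$

It remains to consider coordinate $4$ after an opening departure. It starts at $-d_{m-1}+O(r_{m-1})$, above the old floor and moving away from the old mirror. The old mirror is not met again, because $\chi$ is nonincreasing and equals its minimum on $[0,\infty)$.

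The coordinate moves up to $d_{m-1}$, where the entry $u_0-d$ of $G_{m-1}$ reflects it. This collision lasts $O(\nu R_{m-1})=o(R)$ and acts on no other coordinate. All other forces change $x_4$ by $o(\nu)$. Since $\hat T\sim T\sim t$, the total path has length $(2x_4/\nu+o(1))d_{m-1}$, where $x_4$ is the departure value. Hence
$$\hat u_4=\big(3-2x_4/\nu+o(1)\big)d_{m-1}.$$
The two faces give $\hat u_4\sim\pm d_{m-1}/2$, far beyond the arrival window. Throughout the departure window, the arrival velocity lies in $[-2\nu,-\nu]$.

In all cases the arrival precedes any contact with the floor or the mirror. Indeed, these lie within $O(\varepsilon^{45}w)$ of $u_0=-d$, whereas $\varepsilon^6d=\varepsilon^{35}w$.

**An ordinary bounce.** In the arrival window the floor is flat. The mirror is not reached, since $\chi(u_1)\le-(\frac78-o(1))r$ and the penetration of the floor is $O(\varepsilon r)$.

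The layer is crossed once before and once after the arrival. By (b) and (17), the face $u_l=\pm\varrho_l$ gives $\mp v_l\ge34\varrho_l$ at the departure, which is beyond the window.

**The first bounce of a stage $m\ge1$.** Coordinates $1,2,3$ behave as in an ordinary bounce. From the arrival to the end of the collision, $u_4$ changes by $O(\nu\varepsilon^{35}w+\varepsilon^{23}r)=o(r)$.

- On the face $u_4\sim-r$ the floor is flat, so $x_4\le-\nu/2$ afterwards.
- On the face $u_4\sim-3r$ the floor has slope $\varepsilon^{22}$. It adds $(2+o(1))\varepsilon^{22}$ to $x_4$, which is much larger than $\nu$.

From the collision to the departure, $x_4$ changes by $O(\varepsilon^{53})$. Since the departure window is $|x_4|\le(30+o(1))\varepsilon^{54}$, the two faces are sent beyond its opposite sides. If that window is met, then $x_4=O(\varepsilon^{53})$ after the collision. So $|u_4|\le(3+o(1))r$ at the departure.

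**The last bounce.** Here $-u_1/r\in[3,5]$. The particle meets the mirror at height $\chi(u_1)\ge(\frac18-o(1))r$ above the floor. The mirror has normal $(1,\kappa)$ in coordinates $0,1$, where $\kappa=-u_1/(4r)$.

The collision lasts $O(\varepsilon^{27}R)$. As $T\sim\varepsilon^{-28}t$, the particle travels $O(\varepsilon r)$ in this time, so the normal is constant up to $o(1)$. The outgoing velocity is
$$(x_0,x_1)=\Big(\frac{1-\kappa^2}{1+\kappa^2},\ \frac{2\kappa}{1+\kappa^2}\Big)+o(1).$$
For $\kappa\in[\frac34,\frac54]$, the departure occurs before any further collision, at height at least $r/20$ above the floor. The faces $\kappa=\frac34$ and $\kappa=\frac54$ give $x_0\sim\frac7{25}$ and $x_0\sim-\frac9{41}$. These are beyond opposite sides of the window for this coordinate, which becomes coordinate $4$ of the next stage.

For $l=2,3,4$, the downward crossing and (17) give $\mp v_l\ge14\varrho_l$ on the faces $u_l=\pm\varrho_l$. The mirror does not act on these coordinates. Passing to the next stage multiplies $v_l$ by $R_{m+1}/R\sim\varepsilon^{-22}$, so these faces are also sent beyond the new window. The positions are unchanged up to $o(\varrho_l)$, and $\varrho_l\sim r_{m+1}$.

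If the new window is met, the new main coordinate has velocity $1+o(1)$. This is the opening state used above.

### 5.4 Choice of the starting point

*Proof of Theorem 3.* Take $x^0=s^0=(1,2r_0p)$ with $p\in[-1,1]^4$.

For $T\le1$, the iterates stay in the region where $\nabla F=(1,0,0,0,0)$ up to the errors of Lemma 5. Hence at $T=1$ we have $x_0=o(1)$, $u_0=\frac12+o(1)$ and $\mathcal E=\frac12+o(1)$. The first arrival occurs at $T\sim2$, with $u_l=2r_0p_l+o(r_0)$, and (17) holds. The faces $p_l=\pm1$ are sent beyond the first arrival window.

Let $\Phi_1,\Phi_2,\dots$ be the four quantities tested at the successive arrivals and departures, normalized so that each window is $[-1,1]^4$. Every event is a transversal crossing. So each $\Phi_i$ is continuous on the set of $p$ that meet the preceding windows. Section 5.3 verifies (5). By Lemma 2, some $p$ meets all the windows.

For this starting point $s^k\to0$, while $\|x^k\|\ge\frac12$ at every departure. Thus $E>0$ in Lemma 3, which gives both assertions. □

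**Remark 1.**

(a) Adding a quadratic in the remaining variables extends the example to every $n\ge5$.

(b) The iterates (3) depend on $\lambda$ and $f$ only through $\lambda f$. Hence, for any prescribed $\lambda,L>0$ with $\lambda L\le1$, a small multiple of $F$ is a counterexample with $L$-Lipschitz gradient. Here $L$ is an upper bound for the Lipschitz constant, as in Theorem 2.

(c) In the example, $(s^k)$ and $(z^k)$ converge, in agreement with [3, 8].

## 6 Conclusion and further research

The accelerated Chambolle–Pock method and Tseng's method have nearly the same form on least squares problems, but their iterates obey different convergence laws. Under the assumptions of Theorem 1, the first converges in both variables in every dimension. On smooth convex problems with a minimizer, the second is guaranteed to converge in all three sequences exactly when $n\le4$. The same threshold decides whether Nesterov's method always has error $o(1/k^2)$.

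We leave three questions open.

1. What is the critical dimension for Tseng's method with a nonsmooth term, and for FISTA?
2. The starting point in Theorem 3 is finely tuned. Can the same behavior occur on a set of starting points of positive measure?
3. Does Theorem 2 hold in every dimension for semialgebraic functions? Our counterexample uses infinitely many scales.
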